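# Dissipation and Statistical Evidence in Oscillatory State-Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much a Linear Oscillatory State-Space model (LinOSS) must dissipate in order to classify a long sequence. Dissipation is the loss of log-volume per step. It equals $\sigma=\sum_k\log(1+\Delta t^2A_k)$ for the implicit model LinOSS-IM and vanishes for the symplectic model LinOSS-IMEX. For any two Markov sources with positive transition probabilities, we determine the best error exponent at every dissipation $\sigma$ by a single-letter formula. The upper bound holds for arbitrary depth and nonlinearities, and deep LinOSS-IM networks with time-dependent readouts of position and velocity approach it. At $\sigma=0$, no network has a better exponent than a test that counts tokens. Moreover, if two sources have the same token frequencies, a conservative network of fixed size and polynomial range gathers only $O(\log T)$ nats of evidence from $T$ tokens. This extends to hidden Markov and higher-order sources, and we find the sharp constant for binary chains. In particular, detecting a correlation $\rho$ takes $O(\rho^{-2})$ tokens with one implicit oscillator, but $\exp(\Omega(\rho^{-2}))$ tokens with any LinOSS-IMEX network of fixed size and polynomially bounded weights.

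## 1 Introduction

Rusch & Rus (2025) build a sequence model from layers of forced harmonic oscillators and discretize it in two ways. One discretization contracts phase-space volume and the other preserves it. They read the contraction as a way of forgetting. On their longest classification benchmark the dissipative model reaches 95% accuracy, against 80% for the conservative one.

It is not obvious that a classifier needs to forget. It only has to add up evidence, and addition is reversible. A sum such as $\sum_tu_tu_{t-1}$ takes only polynomially many values, and a deep network could use any other statistic instead. This raises the question of this article: *how much evidence can an oscillator network collect for a given amount of dissipation?*

We answer it exactly for Markov sources. Our contributions are:

- a single-letter formula $\mathcal E(\sigma)$ for the optimal error exponent at dissipation $\sigma$ (Theorem 3.3). It runs from the exponent of the token histogram to that of the likelihood ratio test.
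- a construction approaching $\mathcal E(\sigma)$, in which each LinOSS-IM block acts as one Gaussian channel and depth acts as the time of a diffusion.
- a logarithmic bound on the evidence that LinOSS-IMEX can gather about the order of its tokens (Theorem 3.4), with a resulting lower bound on the cross-entropy loss of the original architecture (Corollary 3.5).
- closed forms for binary chains, where one nat of dissipation buys at most $\rho^2/(1-\rho^2)$ nats of evidence. This constant is sharp (Section 4).

## 2 The model and the testing problem

The input consists of tokens $u_1,\dots,u_T$ from a finite alphabet $\Sigma$. An oscillator with stiffness $A\ge0$, velocity $z$, position $y$ and forcing $f$ evolves by
$$
z_t=z_{t-1}+f_t-\begin{cases}Ay_t&\text{(IM)},\\ Ay_{t-1}&\text{(IMEX)},\end{cases}
\qquad y_t=y_{t-1}+z_t. \tag{1}
$$
We take $\Delta t=1$, since other step sizes are absorbed by rescaling $z$, $A$ and $f$. A network has $L$ blocks and $m$ oscillators in total. Block $\ell$ has state $x^\ell_t=(z^\ell_t,y^\ell_t)$, and
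$$
v^0_t=G^0_t(u_t),\qquad f^\ell_t=\mathbf B^\ell v_t^{\ell-1},\qquad v^\ell_t=G^\ell_t(x^\ell_t,v^{\ell-1}_t),\qquad o_t=o_{t-1}+v^L_t\in\mathbb R. \tag{2}
$$
Here the $\mathbf B^\ell$ are matrices and the $G^\ell_t$ are arbitrary Borel maps. This includes the GELU and GLU blocks of the original model, skip connections, biases, a time channel, mean pooling and last-step readout. The full state is $X_t=(x^1_t,\dots,x^L_t,o_t)\in\mathbb R^d$, with $d=2m+1$.

### 2.1 Motivation and background

The input is drawn from one of two stationary sources, $P$ or $Q$, and the network must decide which from $X_T$. If the token frequencies differ, it suffices to count tokens, which requires no dissipation. Otherwise the network has to compare each token with a memory of earlier ones. A basic example is to decide whether a recording is being played forwards or backwards.

We use natural logarithms and write $D$ for relative entropy and $I$ for mutual information. Expectations and informations are taken under $P$ unless indicated. We use the Donsker–Varadhan formula
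$$D(\nu\|\nu')=\sup_\Phi\big\{\mathbb E_\nu\Phi-\log\mathbb E_{\nu'}e^\Phi\big\},$$
where $\Phi$ ranges over bounded measurable functions.

### 2.2 Comparison with related work

The universality theorems of Lanthaler et al. (2023) and Rusch & Rus (2025) concern continuous time and a fixed horizon, so they do not separate the two discretizations. Boyer et al. (2025) show that both discretizations reach only a curve of eigenvalues, and add learnable damping. MacKay et al. (2018) observe that an exactly reversible recurrent network cannot discard information, which obstructs a simple recall task. These works do not bound the power of statistical tests.

Our accounting of dissipation goes back to Landauer (1961). Proposition 3.1 is a version, for invertible networks, of the bound of Still et al. (2012) that charges a system for its nonpredictive information. Related inequalities bound the accuracy of physical Markov processes by their entropy production (Barato & Seifert, 2015; Chen & Limmer, 2026; Hasegawa, 2026). In a discrete setting, Golowich & Vadhan (2022) show that permutation branching programs barely distinguish expander walks from independent samples in $\ell_2$ distance.

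When $Q$ is independent with the same marginal as $P$, our formula is a reparameterized information bottleneck curve, familiar from testing against independence (Ahlswede & Csiszár, 1986). Our construction borrows the drift of Föllmer (1985), its use across depth (Tzen & Raginsky, 2019), and random spreading sequences (Tse & Hanly, 1999). To our knowledge, the exact tradeoff, its realization by linear recurrences, and the logarithmic law are new.

### 2.3 Dissipation and evidence

**Dissipation.** The linear part of (1) has determinant $(1+A)^{-1}$ for IM and $1$ for IMEX. Set
$$\sigma=\sum_{\text{IM oscillators }k}\log(1+A_k).$$
For fixed $u_t$, the update $X_{t-1}\mapsto X_t$ applies these linear maps and then adds to each block a function of the blocks below it. It is therefore a Borel bijection that multiplies volume by $e^{-\sigma}$.

**Budget.** One exact real number can store the whole input, so a resolution has to be fixed. We draw $X_0$ uniformly from $[-\delta,\delta]^d$, independently of the input. There is no other noise, and Corollary 3.5 removes even this. The *budget* of the network is
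$$
\mathcal B_T=\sigma T+\sum_{i=1}^d\log\frac{3\,(\mathbb E X_{T,i}^2)^{1/2}}{\delta}. \tag{3}
$$
A sequence of networks, one for each $T$, is *tame* if the sum in (3) is at most $o(T)$. For fixed size, polynomially bounded states and $\delta\ge T^{-O(1)}$, the sum is $O(\log T)$.

**Evidence.** The *evidence* in the final state is
$$K_T=D\big(\mathrm{law}_P(X_T)\,\|\,\mathrm{law}_Q(X_T)\big).$$

## 3 Theoretical insights

### 3.1 The cost of memory

**Proposition 3.1.** *Suppose that under $P$ each token $u_t$ is a function of the state $h_t$ of a Markov chain. Then*
$$\sum_{t=1}^T\big[I(h_t;X_t)-I(h_{t+1};X_t)\big]\le I(u_{1:T};X_T)\le\mathcal B_T.$$

*Proof.* Given $h_{t+1:T}$, the states $X_t$ and $X_T$ determine each other. The chain rule therefore gives
$$I(u_{1:T};X_T)=I(h_{1:T};X_T)=\sum_{t=1}^TI(h_t;X_t\mid h_{t+1:T}).$$
By the Markov property, the term with $t<T$ equals $I(h_t;X_t\mid h_{t+1})=I(h_t;X_t)-I(h_{t+1};X_t)$. The last term is $I(h_T;X_T)$. All these informations are finite because $\Sigma$ is finite. This proves the first inequality.

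Given the input, $X_T$ is uniform on a set of volume $(2\delta)^de^{-\sigma T}$. Its unconditional differential entropy is at most $\frac12\sum_i\log(2\pi e\,\mathbb EX_{T,i}^2)$. Subtracting the two entropies proves the second inequality. ∎

### 3.2 The optimal error exponent

In this section $P$ and $Q$ are stationary Markov chains, identified with their transition matrices. All entries are positive, and the stationary laws are $\pi$ and $\pi_Q$. For a probability vector $\mu$ and $\varphi\in\mathbb R^\Sigma$, define
$$
J(\mu,\varphi)=\langle\mu P,\varphi\rangle-\langle\mu,\log Qe^\varphi\rangle,\qquad
c(\mu)=\sup_\varphi J(\mu,\varphi),\qquad
s(\mu)=D(\mu\|\pi)-D(\mu P\|\pi),
$$
with $\exp$ and $\log$ acting entrywise. If $\mu$ is the belief that the state holds about the current token, then $s(\mu)$ is its cost and $c(\mu)$ is the evidence it can yield in one step. Let
$$
\boxed{\ \mathcal E(\sigma)=\sup\big\{\mathbb E\,c(\mu):\ \mu\text{ a random probability vector},\ \mathbb E\mu=\pi,\ \mathbb E\,s(\mu)\le\sigma\big\}.\ } \tag{4}
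$$

**Proposition 3.2.** *Every network satisfies $K_T\le D(\pi\|\pi_Q)+T\,\mathcal E(\mathcal B_T/T)$.*

*Proof.* Let $\mu_t$ be the law of $u_t$ given $X_t$ under $P$. Let $d_t$ be the relative entropy between the laws of $(X_t,u_t)$ under $P$ and $Q$. Then $d_1\le D(\pi\|\pi_Q)$ and $K_T\le d_T$.

For a bounded function $\Phi(x,a)$, put $\Psi(x,\cdot)=\log Qe^{\Phi(x,\cdot)}$. The Markov property gives
$$\mathbb E_Qe^{\Phi(X_t,u_{t+1})}=\mathbb E_Qe^{\Psi(X_t,u_t)},\qquad
\mathbb E\,\Phi(X_t,u_{t+1})-\mathbb E\,\Psi(X_t,u_t)\le\mathbb E\,c(\mu_t).$$
By the Donsker–Varadhan formula, the relative entropy for $(X_t,u_{t+1})$ is at most $d_t+\mathbb E\,c(\mu_t)$. This pair determines $(X_{t+1},u_{t+1})$, so $d_{t+1}\le d_t+\mathbb E\,c(\mu_t)$. Since $c\ge0$, we obtain
$$K_T\le D(\pi\|\pi_Q)+\sum_{t=1}^T\mathbb E\,c(\mu_t).$$
Finally, $\mathbb E\,s(\mu_t)=I(u_t;X_t)-I(u_{t+1};X_t)$. By Proposition 3.1, the vector $\mu_t$ with $t$ uniform in $\{1,\dots,T\}$ is admissible in (4) at level $\mathcal B_T/T$. ∎

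This argument uses only invertibility and the change of volume. It is not clear that LinOSS can match it, because its recurrences are linear and no block receives feedback from the blocks above it. Our main theorem shows that nothing is lost.

Call $r$ *achievable at dissipation $\sigma$* if there are a tame sequence of networks with dissipation at most $\sigma$ and Borel sets $R_T$ such that
$$P(X_T\in R_T)\to1,\qquad Q(X_T\in R_T)\le e^{-rT+o(T)}.$$

**Theorem 3.3.** *For every $\sigma\ge0$, the supremum of the achievable exponents is $\mathcal E(\sigma)$. Each $r<\mathcal E(\sigma)$ is achieved by one LinOSS-IM network of the form (2), independent of $T$ and with bounded oscillator states, using the test $o_T\ge rT$.*

*The function $\mathcal E$ is continuous, concave and nondecreasing. Moreover:*

1. *$\mathcal E(0)=c(\pi)$. Tests of the token histogram approach this value, and it vanishes exactly when $\pi=\pi_Q$.*
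2. *If $\sigma$ is at least the entropy rate of $P$, then $\mathcal E(\sigma)$ equals the unconstrained optimum $\sum_a\pi_aD(P_{a\cdot}\|Q_{a\cdot})$.*

The proof is in Appendix A. Its main idea is that a wide block of identical, weakly damped oscillators can carry one real number from time $t$ to time $t+1$, with Gaussian noise. Once $u_{t+1}$ arrives, the network subtracts its best guess of that number, so only the remainder has to be dissipated. Successive blocks refine the belief about $u_t$ along a diffusion, and Itô's formula shows that their costs add up to exactly $\mathbb E\,s(\mu)$.

The value $c(\pi)$ is the rate function of Donsker & Varadhan (1975) for the histogram of $Q$, evaluated at $\pi$.

### 3.3 Conservative networks and the order of tokens

We now go below the exponential scale and beyond first-order chains. A source is *$\alpha$-refreshing*, for $0<\alpha\le1$, if $u_t=\psi(h_t)$ for a stationary Markov chain on a standard Borel space whose kernel $\Gamma$ and stationary law $\varpi$ satisfy $\Gamma(h,\cdot)\ge\alpha\varpi$.

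The class is closed under time reversal. For suitable $\alpha$ it contains any finite hidden Markov model with a positive transition matrix, and any Markov chain of finite order with positive transition probabilities (Appendix B.2).

**Theorem 3.4.** *Let $P$ and $Q$ be $\alpha$-refreshing sources with the same one-token law $\pi$, where $\pi_{\min}=\min_a\pi_a>0$. Then every network satisfies*
$$K_T\le\kappa\,\mathcal B_T,\qquad\kappa=\frac4{\alpha^4\pi_{\min}^2}.$$

The proof, in Appendix B.1, steers $Q$ so that it reproduces the state distribution created by $P$, and pays for the steering with Proposition 3.1. For LinOSS-IMEX with polynomial range and resolution, the bound is $O(m\log T)$. It applies in particular when $Q$ is the time reversal of $P$.

To treat the deterministic architecture, let $W\ge\max(2,m)$. Call a network *$W$-regular* if all $A_k\in[0,4]$, $\|\mathbf B^\ell\|\le W$, $|G^0_t|\le W$, and each $G=G^\ell_t$ with $\ell\ge1$ satisfies
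$$|G(p)|\le W(1+|p|),\qquad|G(p)-G(p')|\le W(1+|p|+|p'|)\,|p-p'|.$$
The interval $[0,4]$ is the range in which the IMEX eigenvalues have modulus one. The GELU and GLU blocks of Rusch & Rus (2025) satisfy these bounds with $W$ polynomial in the norms of their weights.

**Corollary 3.5.** *Suppose that $K_T\le\kappa\mathcal B_T$ for all networks, as in Theorem 3.4. Then every $W$-regular LinOSS-IMEX network with $m,L\ge1$, started at $X_0=0$, has cross-entropy loss*
$$\tfrac12\mathbb E_P\log(1+e^{-o_T})+\tfrac12\mathbb E_Q\log(1+e^{o_T})\ \ge\ \tfrac14\,(WT)^{-C\kappa mL^2},$$
*where $C$ is an absolute constant.*

*Proof.* The constant $C$ may change from line to line. Each $2\times2$ transition matrix $M$ has bounded entries, determinant $1$ and trace in $[-2,2]$. Hence $M^n=U_{n-1}M-U_{n-2}\mathrm I$ with Chebyshev values $|U_{n-1}|\le n$, and $\|M^n\|\le Cn$ for $n\ge1$.

For $|X_0|\le1$, induction on $\ell$ bounds $x^\ell_t$ and $v^\ell_t$ by $(WT)^{C\ell}$. Block $\ell$ then amplifies the difference between two runs by at most $(WT)^{C\ell}$. Consequently $o_T$ is $(WT)^{CL^2}$-Lipschitz in $X_0$ on the unit ball.

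Take $\delta=(WT)^{-CL^2}/(4\sqrt d)$. The random start moves $o_T$ by at most $1/4$, so it changes the loss by a factor of at most $e^{1/4}$. It also gives $\mathcal B_T\le CmL^2\log(WT)$.

With the random start, the loss is at least the conditional entropy of the label given $X_T$. This entropy is at least $(1-\mathrm{TV})\log2$, where TV is the total variation distance between the two laws of $X_T$. The inequality $1-\mathrm{TV}\ge\frac12e^{-K_T}$ of Bretagnolle & Huber (1979) completes the proof, since $\frac12e^{-1/4}\log2>\frac14$. ∎

**Remark 1.** Fast mixing cannot replace the hypothesis of Theorem 3.4. If $u_t=\epsilon_t-\epsilon_{t-1}$ for independent fair signs $\epsilon_t$, the running sum stays bounded. For independent tokens with the same marginal, this has exponentially small probability, and a conservative network can test for it.

## 4 A worked example

Let $\Sigma=\{\pm1\}$. Let $Q$ be fair coin flips, and let $P$ be the symmetric chain with $\mathbb Eu_tu_{t+1}=\rho$, where $0<|\rho|<1$. Put
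$$\kappa_\rho=\frac{\rho^2}{1-\rho^2},\qquad
\eta(a)=\tfrac{1+a}2\log(1+a)+\tfrac{1-a}2\log(1-a)=\sum_{k\ge1}\frac{a^{2k}}{2k(2k-1)}.$$

### 4.1 The exact curve

**Proposition 4.1.** *For $0\le a\le1$,*
$$\mathcal E\big(\eta(a)-\eta(\rho a)\big)=\eta(\rho a).$$
*In particular $\mathcal E'(0)=\kappa_\rho$, and every network satisfies $K_T\le\kappa_\rho\mathcal B_T$.*

*Proof.* If $\mu$ has mean $\pm a$, then $c(\mu)=\eta(\rho a)$ and $s(\mu)=\eta(a)-\eta(\rho a)$. Choosing the sign at random gives the lower bound.

Mrs. Gerber's lemma (Wyner & Ziv, 1973) states that the increasing function $\chi$ defined by $\chi(\eta(a))=\eta(\rho a)$ is concave. For random $\mu$ and $x=\mathbb E D(\mu\|\pi)$, Jensen's inequality gives $\mathbb Ec\le\chi(x)$ and $\mathbb Es\ge x-\chi(x)$. The power series shows that $x-\chi(x)$ is strictly increasing, which gives the upper bound.

The series also gives the slope at zero. Concavity then yields $\mathcal E(\sigma)\le\kappa_\rho\sigma$, and Proposition 3.2 applies. ∎

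### 4.2 Conservative versus dissipative models

The logarithmic growth is attained, and $\kappa_\rho$ is optimal within the conservative class as well.

**Proposition 4.2.** *For every $m\ge1$ and $\varepsilon>0$, there is a one-block LinOSS-IMEX network with $m$ oscillators, whose readout does not use velocities, such that*
$$K_T\ge(1-\varepsilon)\kappa_\rho\,m\log T-O(1),\qquad\mathcal B_T\le(m+\tfrac12)\log T+O(1).$$

The proof is in Appendix C.

By contrast, one implicit oscillator is Bayes optimal. Take $A=15$, $f_t=u_t$ and zero initial state. Then $Y_t=16y_t$ satisfies
$$Y_t=u_t+(2Y_{t-1}-Y_{t-2})/16,$$
so $|Y_t-u_t|\le3/13$ by induction. For $t\ge2$ it follows that
$$u_tu_{t-1}(|Y_t|-1)=u_{t-1}(2Y_{t-1}-Y_{t-2})/16\ge1/52.$$
Clipping $52(|Y_t|-1)$ to $[-1,1]$, which one ReLU layer can do, therefore returns $u_tu_{t-1}$. Pooling gives the exact log-likelihood ratio $\sum_{t\ge2}\log(1+\rho u_tu_{t-1})$. Since $\log(1+x)\le\sqrt x$, its loss is at most
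$$\Big(\tfrac{\sqrt{1+\rho}+\sqrt{1-\rho}}2\Big)^{T-1}\le e^{-\rho^2(T-1)/8}.$$

Thus this network reaches loss $1/8$ with $T=O(\rho^{-2})$. By Corollary 3.5, a $W$-regular LinOSS-IMEX network reaches it only if
$$WT\ge\exp\Big(\Omega\Big(\frac{1-\rho^2}{\rho^2mL^2}\Big)\Big).$$

## 5 Conclusion

For positive Markov sources, the determinant of the recurrence fixes the best error exponent available to deep oscillatory state-space models. Without dissipation, evidence about the order of tokens grows only logarithmically with the length of the sequence.

The impossibility results cover the original architecture in exact arithmetic. The construction in Theorem 3.3 uses velocity readouts and time-dependent maps, and we have not bounded its size. Whether position readouts alone attain $\mathcal E$, and what replaces (4) for hidden Markov sources, remain open. We make no claim that these asymptotic bounds account for a particular benchmark result.

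# Supplementary Material

## A Proof of Theorem 3.3

### A.1 Properties of the curve and the converse

Monotonicity of $\mathcal E$ is clear, and concavity follows by mixing admissible laws. The function $c$ is convex, being a supremum of linear functions. At the point mass on $a$ it equals $D(P_{a\cdot}\|Q_{a\cdot})$. Hence $c$ is bounded and $\mathcal E\le\sum_a\pi_aD(P_{a\cdot}\|Q_{a\cdot})$. The point mass at a token drawn from $\pi$ attains this bound, and its expected cost is the entropy rate. This proves item 2.

Concavity gives continuity on $(0,\infty)$. Choose $\alpha>0$ with $P_{ab}\ge\alpha\pi_b$. Then $P$ mixes resampling from $\pi$, with weight $\alpha$, and another kernel preserving $\pi$. Convexity and data processing give
$$D(\mu P\|\pi)\le(1-\alpha)D(\mu\|\pi). \tag{5}$$
Thus $\mathbb Es(\mu)\to0$ forces $\mu\to\pi$ in probability. The bounded convex function $c$ is continuous at the interior point $\pi$, so $\mathcal E(0+)=\mathcal E(0)=c(\pi)$.

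If $\pi Q=\pi$, Jensen's inequality gives $c(\pi)=0$. Otherwise $J(\pi,\cdot)$ has nonzero gradient at $0$, and $c(\pi)>0$.

For the converse, data processing gives
$$K_T\ge P(X_T\in R_T)\log\frac1{Q(X_T\in R_T)}-\log2.$$
Tameness, Proposition 3.2 and continuity imply $r\le\mathcal E(\sigma)$.

### A.2 A diffusion with the optimal cost

Fix $\sigma>0$ and $r<\mathcal E(\sigma)$. By continuity there is a random $\mu$ with mean $\pi$, $\mathbb Es<\sigma$ and $\mathbb Ec>r$. By Carathéodory's theorem we may assume that it takes finitely many values. Choose a nearly optimal $\varphi$ for each value, and move $\mu$ slightly towards $\pi$ to make its entries positive.

Write $(\mu,\varphi)$ as a step function of a standard Gaussian $\zeta$. Mollify it, and add to $\mu$ the small constant vector that restores its mean. As $s$ and $J$ are continuous, we obtain smooth functions $\mu(y)$ and $\varphi(y)$, constant near $\pm\infty$, with $\inf_{a,y}\mu_a(y)>0$ and
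$$\mathbb E\mu(\zeta)=\pi,\qquad\mathbb Es(\mu(\zeta))<\sigma,\qquad\mathbb EJ(\mu(\zeta),\varphi(\zeta))>r.$$

For $\tau\in[0,1]$, let $\mu^\tau(y)=\mathbb E\mu(y+\sqrt{1-\tau}\,\zeta)$. Define
$$
g(a,\tau,y)=\partial_y\log\mu^\tau_a(y),\qquad
\hat g(b,\tau,y)=\partial_y\log(\mu^\tau(y)P)_b,\qquad
\Pi(a,b,y)=\varphi_b(y)-\log(Qe^{\varphi(y)})_a.
$$
These three functions are bounded and Lipschitz in their real arguments.

Let $Y$ be a Brownian motion on $[0,1]$ started at $0$. Given $Y$, draw $(a,b)$ with probability $\mu_a(Y_1)P_{ab}$. Then $(a,b)$ has the law of $(u_1,u_2)$, and $\mathbb E\Pi(a,b,Y_1)>r$.

For each fixed $a$, the martingale $\mu^\tau_a(Y_\tau)/\pi_a$ is the stochastic exponential of $\int g\,dY$. By Girsanov's theorem,
$$dY_\tau=g(a,\tau,Y_\tau)\,d\tau+d\beta_\tau \tag{6}$$
for a Brownian motion $\beta$ independent of $(a,b)$.

Given $Y_\tau$, the pair $(a,b)$ has law $\mu^\tau_a(Y_\tau)P_{ab}$. Therefore
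$$\mathbb E[g(a,\tau,Y_\tau)\mid b,Y_\tau]=\hat g(b,\tau,Y_\tau).$$
Itô's formula, applied to the martingales $\mu^\tau(Y_\tau)$ and $\mu^\tau(Y_\tau)P$, gives
$$\mathbb ED(\mu(Y_1)\|\pi)=\tfrac12\int_0^1\mathbb Eg^2\,d\tau,\qquad
\mathbb ED(\mu(Y_1)P\|\pi)=\tfrac12\int_0^1\mathbb E\hat g^2\,d\tau.$$
Since $\hat g$ is a conditional expectation of $g$, subtraction yields
$$\tfrac12\int_0^1\mathbb E(g-\hat g)^2\,d\tau=\mathbb Es(\mu(\zeta))<\sigma. \tag{7}$$

Now discretize (6) in $L$ steps. Put $\gamma_\ell(a,y)=L^{-1/2}g(a,\frac{\ell-1}L,y)$, and define $\hat\gamma_\ell$ from $\hat g$ in the same way. With independent standard Gaussians $\zeta_\ell$, let
$$\bar Y^0=0,\qquad\bar Y^\ell=\bar Y^{\ell-1}+L^{-1/2}\big(\gamma_\ell(a,\bar Y^{\ell-1})+\zeta_\ell\big),$$
$$V_\ell=\mathbb E\big(\gamma_\ell(a,\bar Y^{\ell-1})-\hat\gamma_\ell(b,\bar Y^{\ell-1})\big)^2.$$
For a bounded Lipschitz drift, the Euler scheme driven by the increments of $\beta$ converges in $L^2$, uniformly in time. By (7), we can therefore fix $L$ and numbers $\sigma_\ell>V_\ell/2$ such that
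$$\sum_\ell\sigma_\ell\le\sigma,\qquad\mathbb E\Pi(a,b,\bar Y^L)>r. \tag{8}$$

### A.3 The network

Block $\ell$ consists of $N_\ell$ IM oscillators, all with stiffness $\sigma_\ell/N_\ell$. Its dissipation is $N_\ell\log(1+\sigma_\ell/N_\ell)\le\sigma_\ell$.

Draw independent uniform vectors $\xi^\ell_t\in\{\pm1\}^{N_\ell}$ and standard Gaussians $\zeta^\ell_t$. They will be frozen into the maps $G^\ell_t$ at the end. Put $\theta_\ell^2=1-V_\ell/(2\sigma_\ell)$ and $Y^0_t=0$, and define
$$
\begin{aligned}
f^\ell_t&=\xi^\ell_t\,\gamma_\ell(u_t,Y^{\ell-1}_t)-\xi^\ell_{t-1}\,\hat\gamma_\ell(u_t,Y^{\ell-1}_{t-1}),\\
Y^\ell_t&=Y^{\ell-1}_t+L^{-1/2}\big(N_\ell^{-1}\langle\xi^\ell_t,z^\ell_t\rangle+\theta_\ell\zeta^\ell_t\big),\\
v^L_t&=\varphi_{u_t}(Y^L_{t-1})-\log\big(Qe^{\varphi(Y^L_t)}\big)_{u_t}.
\end{aligned} \tag{9}
$$
The second line also applies at $t=0$.

This is a network of the form (2), with $v^\ell_t=(u_t,Y^\ell_t,Y^\ell_{t-1},f^{\ell+1}_t)$ for $\ell<L$. No extra storage is needed for $Y^\ell_{t-1}$, because (1) gives $z_{t-1}=z_t+Ay_t-f_t$.

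For an IM oscillator, the variable $w=z+i\sqrt A\,y$ satisfies
$$w_t=\lambda(w_{t-1}+f_t),\qquad\lambda=(1-i\sqrt A)^{-1},\qquad A\sum_{j\ge1}|\lambda|^{2j}=1. \tag{10}$$
The forcing is bounded and $|\lambda|<1$, so the oscillator states are bounded. Also $o_T=O(T)$. The network is thus tame for any fixed $\delta$.

### A.4 Each block performs one Euler step

Run (9) under $P$ for all $t\in\mathbb Z$, using the bounded solution of (10). The resulting process is stationary and ergodic, since it is a factor of a mixing Markov chain and an independent i.i.d. sequence.

Fix the blocks below $\ell$ and drop the index $\ell$. Write
$$\gamma_t=\gamma_\ell(u_t,Y^{\ell-1}_t),\qquad\hat\gamma_t=\hat\gamma_\ell(u_{t+1},Y^{\ell-1}_t),\qquad e_t=\gamma_t-\hat\gamma_t.$$
Unrolling (10) gives
$$
\frac{\langle\xi_t,z_t\rangle}N=(\operatorname{Re}\lambda)\,\gamma_t+\frac1N\sum_{j\ge1}b_j\langle\xi_t,\xi_{t-j}\rangle,\qquad
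b_j=\operatorname{Re}\big[\lambda^j(\lambda\gamma_{t-j}-\hat\gamma_{t-j})\big]. \tag{11}
$$

Condition on the input and on the randomness of the lower blocks. The $b_j$ are then fixed, while the products $\xi_{t,k}\xi_{t-j,k}$ for $j\ge1$ and $k\le N$ are independent fair signs. We have $A=\sigma_\ell/N$ and $b_j=\operatorname{Re}(\lambda^j)e_{t-j}+O(\sqrt A\,|\lambda|^j)$. The conditional variance of the last term in (11) is therefore
$$
\frac1N\sum_{j\ge1}b_j^2=\frac A{2\sigma_\ell}\sum_{j\ge1}\big(|\lambda|^{2j}+\operatorname{Re}\lambda^{2j}\big)e_{t-j}^2+O(\sqrt A). \tag{12}
$$

Let $N\to\infty$. The Fourier multipliers $A\sum_j|\lambda|^{2j}e^{ij\omega}$ and $A\sum_j\lambda^{2j}e^{ij\omega}$ are bounded by $1$. On $(-\pi,\pi]$ they converge pointwise to $\mathbf 1_{\omega=0}$ and to $0$, respectively. For the second one at $\omega=0$, use $|1-\lambda^2|\sim2\sqrt A$. By the spectral theorem and ergodicity, (12) converges in $L^2$ to $\mathbb Ee_t^2/(2\sigma_\ell)$.

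Each sign in (11) has coefficient $O(1/N)$. Lindeberg's theorem, applied conditionally, now shows that $(u_t,u_{t+1},Y^\ell_t)$ converges in law to
$$\big(u_t,\ u_{t+1},\ Y^{\ell-1}_t+L^{-1/2}(\gamma_t+Z)\big),$$
where $Z$ is an independent centered Gaussian of variance $\theta_\ell^2+\mathbb Ee_t^2/(2\sigma_\ell)$.

This limit is a weakly continuous function of the law of $(u_t,u_{t+1},Y^{\ell-1}_t)$. It maps the law of $(a,b,\bar Y^{\ell-1})$ to the law of $(a,b,\bar Y^\ell)$, because in that case $Z$ has variance one. By induction on $\ell$, the widths can be chosen to bring the law of $(u_t,u_{t+1},Y^L_t)$ arbitrarily close to that of $(a,b,\bar Y^L)$. By (8), we can fix them so that
$$r':=\mathbb E\Pi(u_t,u_{t+1},Y^L_t)>r.$$

### A.5 The two error probabilities

Return to the network started at time $0$. Regrouping the terms of (9) gives
$$o_T=\sum_{t=1}^{T-1}\Pi(u_t,u_{t+1},Y^L_t)+O(1).$$

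Under $P$, the difference between this run and the stationary run tends to zero in every block. This follows by induction on $\ell$, from $|\lambda|<1$ and the Lipschitz bounds. Birkhoff's theorem gives $o_T/T\to r'$ almost surely. By Fubini's theorem we can freeze $(\xi,\zeta)$ so that this remains true. Hence $P(o_T\ge rT)\to1$.

Under $Q$, the variable $Y^L_t$ depends only on $X_0$ and $u_{1:t}$, and $\sum_bQ_{ab}e^{\Pi(a,b,y)}=1$ for all $a,y$. The exponential of the sum above is therefore a martingale of mean one. Markov's inequality gives $Q(o_T\ge rT)=O(e^{-rT})$.

Finally, let $\sigma=0$ and $r<c(\pi)$. Choose a constant $\varphi$ with $J(\pi,\varphi)>r$ and use no oscillators. The same two estimates hold, and $o_T-o_0$ is a function of the token histogram. ∎

## B Supplement to Theorem 3.4

### B.1 Proof of the theorem

Let $h_t$ be the hidden chain of $P$. The argument for (5) gives $I(h_{t+1};X_t)\le(1-\alpha)I(h_t;X_t)$. By Proposition 3.1,
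$$\sum_{t=1}^TI(h_t;X_t)\le\mathcal B_T/\alpha. \tag{13}$$

Let $k_t$ be the hidden chain of $Q$, with kernel $\Gamma$, stationary law $\varpi$ and label map $\psi$. Define a law $\Lambda_t$ on pairs $(x,k)$ by drawing $(X_t,u_t)$ under $P$ and then drawing $k$ from $\varpi(\cdot\mid\psi=u_t)$. Put
$$d_t=D\big(\Lambda_t\,\|\,\mathrm{law}_Q(X_t,k_t)\big).$$
Then $K_T\le d_T$. Also $d_1=0$, because the one-token laws agree.

Consider the following densities with respect to $\varpi$:
$$p_x(k)=\frac{P(u_t=\psi(k)\mid X_t=x)}{\pi_{\psi(k)}},\qquad q_x(k)=\frac{P(u_{t+1}=\psi(k)\mid X_t=x)}{\pi_{\psi(k)}}.$$
Set $\epsilon_x=\|p_x-1\|_\infty+\|q_x-1\|_\infty$. We construct a kernel $\Gamma_x$ that maps $p_x\varpi$ to $q_x\varpi$ and satisfies
$$D\big(\Gamma_x(k,\cdot)\,\|\,\Gamma(k,\cdot)\big)\le2\epsilon_x^2/\alpha^3\quad\text{for all }k. \tag{14}$$

1. Suppose $\epsilon_x\le\alpha$. Since $\varpi\Gamma=\varpi$, we can write $(p_x\varpi)\Gamma=\tilde p_x\varpi$ with $\|\tilde p_x-1\|_\infty\le\|p_x-1\|_\infty$. Set $\Gamma_x(k,\cdot)=\Gamma(k,\cdot)+(q_x-\tilde p_x)\varpi$. As $\Gamma\ge\alpha\varpi$, this is a probability kernel. Its $\chi^2$-divergence from $\Gamma(k,\cdot)$ is at most $\epsilon_x^2/\alpha$, which implies (14).
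2. Suppose $\epsilon_x>\alpha$. Set $\Gamma_x(k,\cdot)=q_x\varpi$. The relative entropy is at most $\log\frac{1+\epsilon_x}\alpha\le\frac{1+\epsilon_x}\alpha\le2\epsilon_x^2/\alpha^3$.

Draw $(x,k)$ from $\Lambda_t$, draw $k'$ from $\Gamma_x(k,\cdot)$, and update $x$ with the token $\psi(k')$. Given $x$, the law of $k'$ is $q_x\varpi$, so the new pair has law $\Lambda_{t+1}$. The chain rule and data processing give
$$d_{t+1}\le d_t+2\alpha^{-3}\,\mathbb E\epsilon_{X_t}^2.$$
By Pinsker's inequality and data processing,
$$\mathbb E\epsilon_{X_t}^2\le\frac{I(u_t;X_t)+I(u_{t+1};X_t)}{\pi_{\min}^2}\le\frac{2I(h_t;X_t)}{\pi_{\min}^2}.$$
Summing over $t$ and using (13) proves the theorem. ∎

### B.2 Chains of finite order are refreshing

Consider a chain of order $n$ whose transition probabilities are at least $c_0>0$. Let $R$ be the transition matrix of its windows of length $n$, with stationary row vector $\varpi$. Let $E_a$ be the diagonal projection onto windows ending in $a$. Define
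$$R_\alpha=\frac{R-\alpha\mathbf 1\varpi}{1-\alpha},\qquad p_\alpha(a_1\dots a_j)=\varpi R_\alpha E_{a_1}\cdots R_\alpha E_{a_j}\mathbf 1.$$
Since $\varpi R_\alpha=\varpi$ and $R_\alpha\mathbf 1=\mathbf 1$, these numbers are consistent under summing out the first or last letter.

They are also positive when $\alpha$ is small. To see this, consider the updates $\nu\mapsto\nu R_\alpha E_a/(\nu R_\alpha E_a\mathbf 1)$ on row vectors with sum one. For $\alpha=0$ and $\nu$ in a small compact neighborhood $\mathcal N$ of the simplex, any $n$ successive updates have denominators at least $c_0/2$. They end at the point mass of the word just read.

By uniform continuity, for small $\alpha>0$ any $n$ updates started in $\mathcal N$ have positive denominators and end in $\mathcal N$. By iteration all denominators are positive, and $p_\alpha$ is their product.

Thus $p_\alpha$ defines a stationary law on $\Sigma^{\mathbb Z}$. Consider the chain on $\Sigma^{\mathbb Z}$ that shifts with probability $1-\alpha$ and resamples from $p_\alpha$ with probability $\alpha$. Its zeroth coordinate is an $\alpha$-refreshing source. Expanding $R=(1-\alpha)R_\alpha+\alpha\mathbf 1\varpi$ in the word probabilities shows that this source is the original chain. ∎

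## C Proof of Proposition 4.2

Take $\delta=1$ and distinct $\nu_1,\dots,\nu_m\in(0,\pi)$. Give oscillator $k$ the stiffness $A_k=2-2\cos\nu_k$ and the forcing $u_t$. Solving (1) gives
$$p^k_t:=(y^k_t-u_t)\sin\nu_k=\sum_{j=1}^{t-1}\sin((j+1)\nu_k)\,u_{t-j}+n^k_t,$$
where $n^k_t$ is bounded, centered and determined by $X_0$. Define
$$\beta_k=\operatorname{Im}\frac{\rho e^{2i\nu_k}}{1-\rho e^{i\nu_k}},\qquad
S_k=\sum_{h\in\mathbb Z}\rho^{|h|}\cos h\nu_k=\frac{1-\rho^2}{|1-\rho e^{i\nu_k}|^2}.$$
Using $\mathbb Eu_su_t=\rho^{|s-t|}$ and summing geometric series, we obtain
$$\mathbb Ep^k_tu_t=\beta_k+O(|\rho|^t),\qquad\mathbb Ep^k_tp^l_t=\mathbf 1_{k=l}\,\tfrac t2S_k+O(1).$$

Let
$$a_t=\frac1t\sum_k\frac{2\beta_k}{S_k}p^k_t,\qquad v^1_t=a_tu_t-\frac{a_t^2}2.$$
The coefficient $a_t$ depends only on $X_0$ and $u_{1:t-1}$. Since $\cosh a\le e^{a^2/2}$, we have $\mathbb E_Qe^{o_T}\le e$. Under $P$,
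$$\mathbb Ev^1_t=\frac1t\sum_k\frac{\beta_k^2}{S_k}+O(t^{-2}).$$
The Donsker–Varadhan formula therefore gives
$$K_T\ge\sum_k\frac{\beta_k^2}{S_k}\log T-O(1).$$

The equation $\cos2\nu=\rho\cos\nu$ has a root $\nu_*\in(0,\pi/2)$. At this root the fraction defining $\beta$ is purely imaginary, so $\beta^2/S=\kappa_\rho$. Choosing all $\nu_k$ close to $\nu_*$ proves the bound on $K_T$.

Finally, $a_t$ is uniformly bounded and has $L^2$ norm $O(t^{-1/2})$. Hence $o_T$, like the $2m$ oscillator coordinates, has $L^2$ norm $O(\sqrt T)$. Equation (3) gives $\mathcal B_T\le(m+\frac12)\log T+O(1)$. ∎
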